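\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hx}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Moment Theorem for Unimodal Costs and\\
Optimal Distance-Based Coverage in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planar coverage by identical isotropic sensors, where the aim is to minimize an integral distance between a target density and the maximum of the sensing functions. Unless the sensing gain is small, the cost of a point first decreases and then increases with its distance $r$ to the nearest sensor, so Fejes T\'oth's moment theorem does not apply. We prove that for every such unimodal cost, and every nonnegative price per sensor, the infimum over periodic configurations equals the infimum over lattices. If the cost is continuous and its decreasing part is convex in $r^\kappa$, where $\kappa\approx6.577$, then hexagonal lattices suffice. No larger exponent has this property. For continuous losses and continuous positive target densities, we deduce the limiting optimal cost of $N\to\infty$ sensors of width proportional to $N^{-1/2}$. For $\mathcal L^2$ coverage with Gaussian sensors and any gain, optimal configurations in this limit are locally hexagonal, apart from a sublevel set of the target density which they leave empty.
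\end{abstract}

\section{Introduction}
\label{sec:intro}

Coverage control asks how a team of mobile sensors should spread over a region in which some places matter more than others. The usual model is locational optimization. Each point is charged an increasing function of its distance to the nearest agent, weighted by a density function. \citet{cortes2004} gave distributed descent laws for this cost, and \citet{schwager2009} made them adaptive.

A different model was proposed by \citet{razak2019}. The sensing functions of the agents are combined into one function, which should be as close as possible to the target density. Those authors recover locational optimization from the Kullback--Leibler divergence, introduce an $\mathcal L^2$ version, and design controllers that seek its critical points. They require the sensing gain to be at most the minimum of the target density. They observe that this can spoil the match that the cost is meant to produce, and they leave the issue open. Their comparison of the two models is experimental. It is thus natural to ask which configurations the new model actually prefers, and how the answer depends on the distance, the sensor and the gain.

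For costs that increase with distance, the planar theory is classical. The moment theorem of \citet{fejestoth1972} says that the hexagonal lattice is optimal; see also \citet{gruber1999}. \citet{gruber2001} showed that large optimal configurations are locally hexagonal. Later extensions add other terms to an increasing cost. \citet{bourne2014} and \citet{bourne2021} add a concave function of the cell masses, and \citet{chen2026} add the length of a tour through the points. Comparisons in this theory rest on the fact that bringing a point closer to its agent is an improvement. Density matching lacks this property as soon as the gain is large enough for the sensing function to reach the target, because too much sensing is then penalized as well.

Non-monotone objectives of other kinds have been optimized within the class of lattices; see \citet{edelsbrunner2015}, \citet{betermin2019} and \citet{luo2023}. Optimality of the hexagonal lattice among all configurations has recently been announced for completely monotone pair energies \citep{openai2026}. These results concern different functionals. We know of no earlier moment theorem for non-monotone functions of the nearest distance.

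In this work we prove one for \emph{unimodal} costs, which first decrease and then increase. These are the costs produced by density matching when identical isotropic sensors are combined by their maximum. Theorem~\ref{thm:lattice} shows that, for any unimodal cost and any nonnegative price per agent, no periodic planar configuration beats the infimum over lattices. This reduces a problem with arbitrarily many variables to one with three. Theorem~\ref{thm:hex} reduces it to one variable, the scale of a hexagonal lattice, when the cost is continuous and its decreasing part is convex in $r^\kappa$, with $\kappa\approx6.577$. This covers every convex loss and every gain for the three continuous sensing functions of \citet{razak2019}, and the classical theorem is a special case. The exponent is sharp. Beyond it, agents arranged in rows can beat every hexagonal lattice, and for sufficiently flat sensors this happens for the $\mathcal L^2$ distance too. We then treat nonconstant target densities in the limit of many narrow sensors. All our results concern optimal positions. We do not claim that a particular controller reaches them.

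Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:lattice} proves the reduction to lattices, and section~\ref{sec:hex} proves hexagonal optimality and its sharpness. Section~\ref{sec:large} applies these results to large teams and compares $\mathcal L^2$ coverage with locational optimization. Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

Let $\Q\subset\R^2$ be compact and convex with nonempty interior, and let the target density $\phi:\Q\to(0,\infty)$ be continuous. The $N$ agents occupy a set $P\subset\Q$, and several may share a position. We write $D_P(q)$ for the distance from $q$ to $P$, $|S|$ for the area of $S$, and $x_+=\max(x,0)$.

\subsection{Distances and Radial Costs}

The sensing function $f:[0,\infty)\to[0,1]$ is nonincreasing, with $f(0)=1$ and $f(r)\to0$ as $r\to\infty$. For a gain $\gamma>0$ and a width $\sigma>0$, the aggregate agent density is
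\[
 f_P(q)=\gamma\max_{p\in P}f(\|p-q\|/\sigma)=\gamma f(D_P(q)/\sigma).
\]
A \emph{loss} is a continuous function $\ell:(0,\infty)\times[0,\infty)\to[0,\infty)$ such that $\ell(c,\cdot)$ is nonincreasing on $[0,c]$ and nondecreasing on $[c,\infty)$. We call it convex if every $\ell(c,\cdot)$ is convex. Examples are $|c-y|^p$ with $p\ge1$, and $(\sqrt c-\sqrt y)^2$. The coverage problem is to minimize
\begin{equation}
 d(\phi,f_P)=\int_\Q\ell(\phi(q),f_P(q))\,dq
 =\int_\Q g_{\phi(q)}\big(D_P(q)/\sigma\big)\,dq,
 \qquad g_c(r):=\ell(c,\gamma f(r)).
 \label{eq:problem}
\end{equation}

A locally bounded function $g:[0,\infty)\to[0,\infty)$ is \emph{unimodal} with turning point $r_0\in[0,\infty)$ if it is nonincreasing on $[0,r_0)$ and nondecreasing on $(r_0,\infty)$. It is \emph{$k$-admissible} if, in addition, it is a continuous convex function of $r^k$ on $[0,r_0]$ and is nondecreasing on $[r_0,\infty)$. A nonincreasing function that is convex in $r^k$ is also convex in $r^{k'}$ for $k'>k$. Hence the class of $k$-admissible functions grows with $k$.

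\begin{lemma}\label{lem:radial}
Every $g_c$ is unimodal. If the loss is convex and $f$ is a continuous convex function of $r^k$, then $g_c$ is $k$-admissible.
\end{lemma}
\begin{proof}
Take $r_0=\inf\{r:\gamma f(r)\le c\}$. Before $r_0$ the values $\gamma f(r)$ lie where $\ell(c,\cdot)$ is nondecreasing, and after $r_0$ they lie where it is nonincreasing. A nondecreasing convex function of a convex function is convex.
\end{proof}

\begin{remark}\label{rem:sensors}
The Gaussian $e^{-r^2}$ and the quartic $(1-r^2)_+^2$ are convex in $u=r^2$. The bump function, equal to $\exp(1-1/(1-u))$ for $u<1$ and to zero otherwise, is convex in $r^4$. Indeed $-df/d(u^2)=f/(2u(1-u)^2)$ has logarithmic derivative
\[
 -(1-u)^{-2}+2(1-u)^{-1}-u^{-1}\le1-u^{-1}<0 .
\]
These are the three continuous sensing functions of \citet{razak2019}. Their restriction $\gamma\le\min\phi$ forces $r_0=0$.
\end{remark}

\subsection{Periodic Configurations}

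On the scale of one narrow sensor the target density is almost constant, so we first study a homogeneous problem. A \emph{periodic configuration} $P\subset\R^2$ is a nonempty finite union of translates of a lattice of rank two. Let $n(P)$ be its number of points per unit area, and let $F_P(r)$ be the fraction of the plane on which $D_P\le r$. The cost per unit area is
\[
 J_g(P)=\int_0^\infty g(r)\,dF_P(r).
\]
We denote by $\Hx_\rho$ the hexagonal lattice whose Voronoi cells have circumradius $\rho$. Thus $n(\Hx_\rho)=2/(3\sqrt3\rho^2)$. We put $F=F_{\Hx_1}$ and $F_\rho(r)=F_{\Hx_\rho}(r)=F(r/\rho)$.

\subsection{Locational Optimization}

Locational optimization corresponds to $g(r)=r^2$. For periodic configurations, the moment theorem states that $J_g(P)\ge J_g(\Hx_\rho)$ whenever $g$ is nondecreasing and $n(\Hx_\rho)=n(P)$. We will not use this theorem. It will reappear as the case $r_0=0$ of theorem~\ref{thm:hex}.

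\section{Lattice based Coverage}
\label{sec:lattice}

Every non-obtuse triangle is the Delaunay triangle of a lattice. If all Delaunay triangles of $P$ are non-obtuse, the cost of $P$ is therefore an average of lattice costs. The difficulty comes from obtuse triangles, which contribute with both signs.

\subsection{Decomposition over Delaunay Triangles}

For $h\ge0$ and $r>0$ define
\[
 a_h(r)=\arcsin\min(1,h/r),\qquad \varphi_t(\alpha)=\arcsin(t\sin\alpha).
\]
Here $\varphi_t$ is defined for those $\alpha\in[0,\pi/2]$ with $t\sin\alpha\le1$. If $h\le\min(r,R)$, then $a_h(r)=\varphi_{R/r}(a_h(R))$.

\begin{lemma}\label{lem:arcsin}
The function $\varphi_t$ is increasing. It is convex and superadditive for $t\ge1$, and concave and subadditive for $0<t\le1$.
\end{lemma}
\begin{proof}
We have $\varphi_t(0)=0$, $\varphi_t'\ge0$ and $(\varphi_t')^2=1+(t^2-1)/(1-t^2\sin^2\alpha)$.
\end{proof}

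Let $T$ be a triangle with half-sides $h_1\le h_2\le h_3$ and circumradius $R$. Its \emph{profile} is the continuous function that vanishes for $r\ge R$ and is given for $0<r\le R$ by
\begin{equation}
 A_T=\begin{cases}
 a_{h_1}+a_{h_2}+a_{h_3}-\pi,&T\text{ non-obtuse},\\
 a_{h_1}+a_{h_2}-a_{h_3},&T\text{ obtuse}.
 \end{cases}
 \label{eq:profile}
\end{equation}
The two formulas agree for right triangles, and always $A_T(0+)=\pi/2$. Note that $a_{h_1}+a_{h_2}=\pi/2$ at $r=(h_1^2+h_2^2)^{1/2}$. Consequently, for any $0<h_1\le h_2\le h_3$, the function
\begin{equation}
 (a_{h_1}+a_{h_2}+a_{h_3}-\pi)_+
 \label{eq:triple}
\end{equation}
is the profile of a non-obtuse triangle, namely the one with half-sides $h_1$, $h_2$ and $\min\{h_3,(h_1^2+h_2^2)^{1/2}\}$.

The next lemma is the standard signed decomposition of Voronoi cells. \citet{edelsbrunner2017} use it for the quadratic cost.

\begin{lemma}\label{lem:decomp}
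Let $P$ be periodic, with a period cell of area $W$. Let $T$ run over the triangles of a periodic Delaunay triangulation, modulo periods. Then
\[
 WF_P'(r)=2r\sum_TA_T(r),\qquad Wn(P)=\frac1\pi\sum_TA_T(0+).
\]
Moreover $\int_0^\infty2rA_T(r)\,dr=|T|$ for every triangle $T$.
\end{lemma}
\begin{proof}
Join each agent to the vertices of its Voronoi cell. The triangle over a Voronoi edge is the sum or difference of two right triangles. Each is spanned by the agent, the midpoint of the dual Delaunay edge, and the circumcentre of an adjacent Delaunay triangle $T$. The sign is negative exactly when the angle of $T$ opposite that edge is obtuse.

Each side of $T$, of half-length $h$, gives two such right triangles. Each of them meets the circle of radius $r\le R$ about its agent in an arc of angle $a_h(r)-a_h(R)$. Now $a_h(R)$ is the angle of $T$ opposite that side, or its supplement if that angle is obtuse. The six signed arcs therefore have total angle $2A_T(r)$. This gives the first formula. The six signed areas add up to $|T|$, which gives the last. The second says that there are two triangles per agent.
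\end{proof}

If $T$ is non-obtuse, the translates of $T$ and $-T$ form a Delaunay triangulation of the lattice $\Lambda_T$ generated by the sides of $T$. Writing $F_T=F_{\Lambda_T}$, we obtain
\begin{equation}
 F_T'(r)=2rA_T(r)/|T|,\qquad n(\Lambda_T)=1/(2|T|).
 \label{eq:FT}
\end{equation}
Every planar lattice has this form, as one sees from a reduced basis.

\subsection{Optimality of Lattices}

\begin{theorem}\label{thm:lattice}
Let $g$ be unimodal and $\lambda\ge0$. Every periodic configuration $P\subset\R^2$ satisfies
\[
 J_g(P)+\lambda n(P)\ \ge\ \inf_{\Lambda}\,\{J_g(\Lambda)+\lambda n(\Lambda)\},
\]
where $\Lambda$ runs over planar lattices.
\end{theorem}

\begin{proof}
Let $e$ be the infimum and put $w=g-e$. Define the linear functional
\[
 E[A]=\frac\lambda\pi A(0+)+\int_0^\infty2rA(r)w(r)\,dr .
\]
By \eqref{eq:FT}, $E[A_T]\ge0$ for all non-obtuse $T$. By lemma~\ref{lem:decomp}, we must prove $\sum_TE[A_T]\ge0$. The theorem is trivial if $w\ge0$ almost everywhere. Otherwise $\{w<0\}$ is, up to a null set, an interval $(b_0,b)$ with $0\le b_0<b\le\infty$, and $w$ is nonincreasing on $[0,b_0)$.

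\smallskip
\emph{Step 1: an obtuse triangle with $R\le b$ has $E[A_T]\ge0$.}
Let $r^*=(h_1^2+h_2^2)^{1/2}<h_3$. On $(0,r^*]$, $A_T$ equals the profile of the right triangle $T^*$ with half-sides $h_1,h_2,r^*$, so it is nonnegative. On $[r^*,h_3]$ we have $A_T=a_{h_1}+a_{h_2}-\pi/2\le0$. On $[h_3,R]$ we have $A_T\le0$ by superadditivity of $\varphi_{R/r}$, since $a_{h_3}(R)=a_{h_1}(R)+a_{h_2}(R)$.

If $r^*\ge b_0$, then $A_Tw\ge0$ almost everywhere on $(r^*,R)$, so $E[A_T]\ge E[A_{T^*}]\ge0$. If $r^*<b_0$, then $A_T\cdot(w-w(r^*))\ge0$ almost everywhere, so $E[A_T]\ge w(r^*)|T|\ge0$.

This finishes the proof if $b=\infty$. Assume from now on that $b<\infty$. Call a function \emph{good} if it is a finite sum of profiles of triangles, each of which is non-obtuse or has circumradius at most $b$. A good function has $E\ge0$, and it is nonnegative and nonincreasing on $[b,\infty)$. Write $A\succeq B$ if $A=B$ on $(0,b]$ and $A\ge B$ on $(b,\infty)$. For sums of profiles, $A\succeq B$ implies $E[A]\ge E[B]$. It is therefore enough to find a good $B$ with $\sum_TA_T\succeq B$.

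\smallskip
\emph{Step 2: a forest of triangles.}
The \emph{parent} of an obtuse Delaunay triangle is its neighbour across its longest side. This relation is familiar from the flow complex \citep{giesen2008}. The two angles opposite a Delaunay edge sum to at most $\pi$. Hence the parent has an acute angle opposite the common side, and its circumradius is at least that of the child. If the parent is obtuse, its longest side is strictly longer than the common side. There are thus no cycles, and the triangles modulo periods form a finite forest with non-obtuse roots.

Consider a side of a Delaunay triangle $T$ which has half-length $h$ and is opposite a non-obtuse angle. Its \emph{branch function} $m$ is $a_h$ plus the profiles of the child attached to this side, if there is one, and of all descendants of that child. Suppose the child exists and has circumradius $R'$. Let $m_1,m_2$ be the branch functions of its two shorter sides. By \eqref{eq:profile},
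\begin{equation}
 m=m_1+m_2\ \text{ on }(0,R'],\qquad m=a_h\ \text{ on }[R',\infty).
 \label{eq:branch}
\end{equation}
By induction, $m$ is positive, continuous and nonincreasing. Define
\[
 \tilde h=b\sin\min\{m(b),\pi/2\},\qquad \tilde a=a_{\tilde h}.
\]

\smallskip
\emph{Step 3: for every branch function $m$ there is a good $B$ such that}
\begin{equation}
 \text{(i)}\quad m\succeq\tilde a+B,\qquad\qquad
 \text{(ii)}\quad B\le(m-\pi/2)_+\ \text{ on }(b,\infty).
 \label{eq:claim}
\end{equation}
If there is no child, then $\tilde h=\min(h,b)$ and we take $B=0$. If $R'\le b$, then $\tilde h=h$ and we take $B=m-a_h$, which is good and vanishes beyond $b$.

Now let $R'>b$. By induction, $m_1$ and $m_2$ satisfy \eqref{eq:claim} with functions $\tilde a_j$ and $B_j$. We have $\tilde a(b)=\min\{\tilde a_1(b)+\tilde a_2(b),\pi/2\}$. Lemma~\ref{lem:arcsin}, with $t=b/r$, then gives
\begin{equation}
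 \tilde a\le\tilde a_1+\tilde a_2\quad\text{on }[b,\infty).
 \label{eq:sub}
\end{equation}
If $\tilde a_1(b)+\tilde a_2(b)\le\pi/2$, let $A^\circ$ be the profile of the triangle of circumradius $b$ with two angles $\tilde a_1(b)$ and $\tilde a_2(b)$. Otherwise $\tilde h=b$, and we let $A^\circ=(\tilde a_1+\tilde a_2+\tilde a-\pi)_+$, which has the form \eqref{eq:triple}. In both cases $A^\circ$ is good, it equals $\tilde a_1+\tilde a_2-\tilde a$ on $(0,b]$, and
\begin{equation}
 A^\circ\le(\tilde a_1+\tilde a_2-\pi/2)_+\le\tilde a_1+\tilde a_2-\tilde a
 \quad\text{on }(b,\infty).
 \label{eq:Acirc}
\end{equation}
Put $B=B_1+B_2+A^\circ$. On $(0,R']$, (i) follows from \eqref{eq:branch}, these properties of $A^\circ$, and (i) for $m_1,m_2$. To check (ii), take a point of $(b,R']$. If $A^\circ>0$ there, then \eqref{eq:Acirc} and $B_j\le m_j-\tilde a_j$ give $B\le m-\pi/2$. If $A^\circ=0$ there, then
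\[
 B\le(m_1-\pi/2)_++(m_2-\pi/2)_+\le(m-\pi/2)_+ .
\]
Finally, $m(R')=a_h(R')<\pi/2$. So (ii) at $R'$ gives $B(R')=0$, whence $B=0$ on $[R',\infty)$. Also (i) at $R'$ gives $\tilde h\le h$. Both statements therefore hold on $[R',\infty)$ as well.

\smallskip
\emph{Step 4: the roots.}
Let $A$ be the sum of the profiles in one tree. Let its root have circumradius $R$, angles $\alpha_j\le\pi/2$, and branch functions $m_j$ on the opposite sides. If $R\le b$, then $A$ is good. Suppose $R>b$. Since $m_j(R)=\alpha_j$, we have
\[
 A=\sum_{j=1}^3m_j-\pi=\sum_{j=1}^3(m_j-\alpha_j)\ \text{ on }(0,R],
 \qquad A=0\ \text{ on }[R,\infty).
\]
The function $B=(\sum_j\tilde a_j-\pi)_++\sum_jB_j$ is good. Since $\tilde a_j(b)\ge\alpha_j$, we have $\sum_j\tilde a_j\ge\pi$ on $(0,b]$, so $A=B$ there. At a point of $(b,R]$ where $\sum_j\tilde a_j\ge\pi$, (i) gives $B\le A$. At the other points of $(b,R]$, (ii) gives
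\[
 B\le\sum_j(m_j-\pi/2)_+\le\sum_j(m_j-\alpha_j)=A .
\]
In particular $B(R)=0$, so $B$ vanishes on $[R,\infty)$. Thus $A\succeq B$. Summing over the trees proves the theorem.
\end{proof}

\section{Hexagonal Coverage}
\label{sec:hex}

We now determine the largest $k$ for which hexagonal lattices are optimal for all $k$-admissible costs. We first solve a one-parameter family of test problems, and then obtain the general case from a differential inequality.

\subsection{The Critical Exponent}

The moments of the hexagonal lattice are
\[
 \mu_k=\int_0^1r^k\,dF(r)=\frac2{k+2}\int_0^1\Big(\frac{3+y^2}4\Big)^{k/2}dy .
\]
Its competitor will be a family of parallel rows. More precisely, consider rectangular lattices whose cells have circumradius $1$ and whose short side tends to zero. Their distance distributions tend to the uniform distribution on $[0,1]$, with $k$th moment $1/(k+1)$.

\begin{lemma}\label{lem:kappa}
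The density $F'(r)$ is proportional to $r$ on $[0,\sqrt3/2]$, and $r^9F'(r)$ is strictly decreasing on $[\sqrt3/2,1]$. There is a unique $\kappa>0$ with
\[
 \mu_\kappa=\frac1{\kappa+1}.
\]
It satisfies $6<\kappa<8$, and $\mu_k<1/(k+1)$ for all $k>\kappa$.
\end{lemma}
\begin{proof}
By \eqref{eq:FT}, $F'(r)=8rA(r)/(3\sqrt3)$. Here $A=\pi/2$ for $r\le\sqrt3/2$. For $\sqrt3/2<r<1$ we have $A=3(\pi/6-\beta)$, where $\cos\beta=\sqrt3/(2r)$. On this interval $\tan\beta\le2\sqrt3\beta/\pi$, so
\[
 -\frac{rA'}A=\frac1{(\pi/6-\beta)\tan\beta}\ge\frac{72}{\sqrt3\,\pi}>10 .
\]
This proves the first assertion.

It follows that $F(r)-r$ is strictly convex and then strictly concave on $[0,1]$. It vanishes at both ends, with derivative $-1$ at both. Hence it is negative on some $(0,r_1)$ and positive on $(r_1,1)$. Now
\[
 \mu_k-\frac1{k+1}=kr_1^{k-1}\int_0^1(r-F(r))\,(r/r_1)^{k-1}dr,
\]
and the integral is strictly decreasing in $k$. Finally, $\mu_6=83/560>1/7$ and $\mu_8=319/3150<1/9$.
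\end{proof}

Numerically $\kappa\approx6.577$. The proofs do not use this approximation.

\subsection{Isosceles Triangles}

\begin{lemma}\label{lem:moment}
If $T$ is a non-obtuse isosceles triangle of circumradius $R$, then $\int r^\kappa\,dF_T\le\mu_\kappa R^\kappa$.
\end{lemma}
\begin{proof}
Take $R=1$. A right triangle with hypotenuse $1$ and angle $\theta$ at the agent has area $S(\theta)=\frac14\sin2\theta$. The integral of $r^\kappa$ over it is
\[
 I(\theta)=\frac{\cos^{\kappa+2}\theta}{\kappa+2}\int_0^\theta\sec^{\kappa+2}t\,dt .
\]
The triangle $T$ consists of three pairs of such triangles, with angles $\theta_1=\theta_2=\theta\in(0,\pi/4]$ and $\theta_3=\pi/2-2\theta$. Its moment is
\[
 M(\theta)=\sum_jI(\theta_j)\Big/\sum_jS(\theta_j).
\]
As $\theta\to0$ the numerator is asymptotic to $2\theta/(\kappa+1)$ and the denominator to $2\theta$. Thus $M(0+)=M(\pi/6)=\mu_\kappa$.

We compute the sign of $M''$ at a critical point $\theta\in(0,\pi/4)$ with critical value $\mu$. Put $\psi=I-\mu S$. Then
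\begin{equation}
 \psi'(t)=\frac1{\kappa+2}-\frac\mu2-\frac{\kappa\mu}2\sin^2t-(\kappa+2)\psi(t)\tan t .
 \label{eq:ode}
\end{equation}
At the critical point, $\sum_j\psi(\theta_j)=0$ and $\psi'(\theta_1)=\psi'(\theta_3)$. Also $M''$ has the sign of $2\psi''(\theta_1)+4\psi''(\theta_3)$. By \eqref{eq:ode}, the number
\[
 Y=\frac{\kappa\mu}2\sin^2\theta_j+(\kappa+2)\psi(\theta_j)\tan\theta_j
\]
does not depend on $j$. Multiply by $\cot\theta_j$ and sum. Since $\sum\theta_j=\pi/2$, we have $\sum\cot\theta_j=\prod\cot\theta_j$ and $\sum\sin\theta_j\cos\theta_j=2\prod\cos\theta_j$. Hence $Y=\kappa\mu p$, where $p=\prod\sin\theta_j$. Differentiating \eqref{eq:ode} and substituting gives
\[
 \psi''(\theta_j)=-\kappa\mu\tan\theta_j
 \Big[\zeta-\sin^2\theta_j+\frac p{\sin^2\theta_j}-(\kappa+2)p\Big],
 \qquad\zeta=\frac{1-\mu}{\kappa\mu}.
\]
Let $s=\cos2\theta$. Then
\[
 \sin^2\theta_1=\frac{1-s}2,\quad\sin\theta_3=s,\quad p=\frac{s(1-s)}2,\quad
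 \tan\theta_1=\frac{1-s}{\sin2\theta},\quad\tan\theta_3=\frac s{\sin2\theta}.
\]
Collecting terms, we obtain
\begin{equation}
 2\psi''(\theta_1)+4\psi''(\theta_3)
 =-\frac{\kappa\mu(1+s)}{\sin2\theta}
 \Big[2(\zeta-1)+(1-s)\big(3-(\kappa-2)s\big)\Big].
 \label{eq:second}
\end{equation}
Note that $\zeta-1$ has the sign of $\mu_\kappa-\mu$.

Let $U$ be the interval of those $\theta\in(0,\pi/4]$ with $(\kappa-2)\cos2\theta<3$. It contains $\pi/4$, and it contains $\pi/6$ because $\kappa<8$. By \eqref{eq:second}, every interior critical point in $U$ with $\mu\le\mu_\kappa$ has $M''<0$. In particular $\pi/6$ is a strict local maximum.

Suppose that $\sup M>\mu_\kappa$. The supremum is then attained at some $\theta^*\in(0,\pi/4]$. If $\theta^*<\pi/4$, then $\zeta<1$ and $M''\le0$ there, so \eqref{eq:second} forces $\theta^*\in U$. Thus $\theta^*\in U$ in either case. The minimum of $M$ between $\pi/6$ and $\theta^*$ is less than $\mu_\kappa$, so it is attained at an interior critical point in $U$. But $M''<0$ at such a point, a contradiction.
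\end{proof}

\begin{lemma}\label{lem:cross}
Let $T$ be a non-obtuse isosceles triangle of circumradius $R$. Let $\rho\le R$ and $n(\Hx_\rho)\le n(\Lambda_T)$, and put $D=F_\rho-F_T$. Then $\{D>0\}$ is an interval, possibly empty, and $D\ge0$ to the right of each of its points. If $n(\Hx_\rho)=n(\Lambda_T)$, then $D\ge0$ everywhere.
\end{lemma}
\begin{proof}
Let $H$ be the equilateral triangle of circumradius $\rho$, with half-side $h=\sqrt3\rho/2$. Put $\omega=|T|/|H|\le1$. Then $D'$ has the sign of $\Delta=\omega A_H-A_T$. The largest angle of $T$ lies in $[\pi/3,\pi/2]$. Hence $h_3\ge\sqrt3R/2\ge h$, and $\sqrt3h_1^2\le|T|\le\sqrt3h^2$ gives $h_1\le h$. Put $r_1=\min(h_3,\rho)\ge h$.

On $(0,h]$, $A_H$ is constant, so $\Delta$ is nondecreasing. It is nonnegative there if $\omega=1$.

On $[r_1,\infty)$ we have $\Delta\le0$. This is clear for $r\ge\rho$. For $h_3\le r\le\rho$, convexity of $\varphi_{R/r}$ gives $\sum_ja_{h_j}(r)\ge3\varphi_{R/r}(\pi/3)\ge3a_h(r)$, that is, $A_T\ge A_H$.

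On $(h,r_1)$, only the sides shorter than the longest contribute to $A_T'$. Say there are $i$ of them. They all have half-length $h_1$, because $T$ is isosceles. Therefore
\[
 r\sqrt{r^2-h^2}\;\Delta'(r)=-3\omega h+ih_1\sqrt{\frac{r^2-h^2}{r^2-h_1^2}},
\]
which is nondecreasing in $r$. So on $[h,r_1]$ the function $\Delta$ is first nonincreasing and then nondecreasing, and it ends at a value at most $0$.

It follows that $\{\Delta>0\}$ is either empty or an interval containing $h$. Thus $D$ is successively nonincreasing, nondecreasing and nonincreasing, and the first stretch is absent if $\omega=1$. Since $D$ vanishes at $0$ and on $[R,\infty)$, the lemma follows.
\end{proof}

\subsection{Comparison with the Hexagonal Lattice}

For a periodic configuration $P$ and $t>0$, define
\[
 G_P(t)=\int_0^\infty\big(1-(r/t)^\kappa\big)_+\,dF_P(r)
 =t^{-\kappa}\int_0^tF_P(r)\,d(r^\kappa).
\]
Then
\begin{equation}
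 tG_P'(t)=\kappa\big(F_P(t)-G_P(t)\big)=\kappa t^{-\kappa}\int_0^tr^\kappa\,dF_P(r)>0,
 \label{eq:Gprime}
\end{equation}
and $G_P$ is a $C^1$ diffeomorphism from $(0,\infty)$ onto $(0,1)$. We write $G=G_{\Hx_1}$ and $G_\rho(t)=G(t/\rho)$.

\begin{lemma}\label{lem:test}
For every periodic $P$, every $t>0$ and every $C\ge0$,
\[
 G_P(t)-CF_P(t)\ \ge\ \inf_{\tau>0}\,\{G(\tau)-CF(\tau)\}.
\]
\end{lemma}
\begin{proof}
By scaling, take $t=1$. The cost $g(r)=(1-r^\kappa)_++C\one_{r>1}$ is unimodal, and $J_g(P)=G_P(1)+C(1-F_P(1))$. Let $e=\inf_\rho J_g(\Hx_\rho)$. By theorem~\ref{thm:lattice}, it suffices to prove $J_g(\Lambda_T)\ge e$ for every non-obtuse $T$.

Taking $\rho=1$ gives $e<1$, and letting $\rho\to\infty$ gives $e\le C$. So $w=g-e$ equals $u-r^\kappa$ on $[0,1]$ and $v$ on $(1,\infty)$, with constants $u>0$ and $v\ge0$. We must show that
\[
 E(h_1,h_2,h_3)=\int_0^\infty2r\,(a_{h_1}+a_{h_2}+a_{h_3}-\pi)_+\,w\,dr
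\]
is nonnegative. This function is continuous and vanishes if some $h_j=0$. It does not increase when each $h_j$ is replaced by $\min(h_j,1)$. Suppose it takes a negative value. Then it has a negative global minimum over $[0,\infty)^3$. By \eqref{eq:triple}, the minimum is attained at the half-sides $h_j\in(0,1]$ of a non-obtuse triangle $T$. Let $R$ be its circumradius.

\smallskip
\emph{We have $R>1$.}
Suppose $R\le1$ and dilate $T$ by a factor $x>1$. The new value of $E$ is $x^2\int_0^R2rA_T(r)w(xr)\,dr$. Since $A_T$ is continuous and $A_T(1)=0$, replacing $w(xr)$ by $u-x^\kappa r^\kappa$ changes this value by $o(x-1)$. Its right derivative at $x=1$ is therefore $2E-\kappa\int2r^{\kappa+1}A_T\,dr<0$. This contradicts minimality.

\smallskip
\emph{The triangle $T$ is isosceles.}
For fixed $r$, the function \eqref{eq:triple} is absolutely continuous in $h_j$. Its derivative is $(r^2-h_j^2)^{-1/2}$ when $h_j<r$ and \eqref{eq:triple} is positive, and is zero almost everywhere else. By Fubini's theorem, $\partial E/\partial h_j=2Z(h_j)$ at $T$, where
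\[
 Z(h)=\int_0^{\sqrt{R^2-h^2}}w\big(\sqrt{h^2+y^2}\big)\,dy .
\]
Hence $Z(h_j)=0$ for all $j$. For $0<h\le1$ put $z=\sqrt{1-h^2}$ and $s=\sqrt{R^2-h^2}=\sqrt{z^2+R^2-1}$. Then
\[
 Z(h)=uz+v(s-z)-h^{\kappa+1}\int_0^{z/h}(1+y^2)^{\kappa/2}dy,
\]
and differentiation gives, for $h<1$,
\[
 -zh^{\kappa+2}\frac d{dh}\Big(\frac{Z(h)}{h^{\kappa+1}}\Big)
 =u(1+\kappa z^2)+v\Big[R^2\frac zs-1+\kappa z(s-z)\Big]-1 .
\]
Both $z/s$ and $z(s-z)=(R^2-1)z/(s+z)$ increase with $z$. The right side is thus strictly increasing in $z$ and vanishes at most once. By Rolle's theorem, $Z$ has at most two zeros in $(0,1]$. Two of the $h_j$ must coincide.

\smallskip
\emph{Some hexagonal lattice costs no more than $\Lambda_T$.}
Let $n(\Hx_{\rho_1})=n(\Lambda_T)$. Then $\rho_1\le R$, because the equilateral triangle has the largest area for a given circumradius. By lemma~\ref{lem:cross}, $F_{\rho_1}\ge F_T$. Let $\rho$ be the largest number in $[\rho_1,R]$ for which $D=F_\rho-F_T$ satisfies $D(1)\ge0$. We claim that
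\begin{equation}
 \int_0^1D(r)\,d(r^\kappa)\le0 .
 \label{eq:Dint}
\end{equation}
This is clear unless $D>0$ somewhere in $[0,1]$, so assume that it is. If $\rho<R$, then $F_\rho(1)=F_T(1)<1$. Hence $\rho>1$, $D(1)=0$ and $D(\rho)=1-F_T(\rho)>0$. This is impossible, since $\{D>0\}$ is an interval. So $\rho=R$. Lemma~\ref{lem:cross} gives $D\ge0$ on $[1,\infty)$, and lemma~\ref{lem:moment} gives
\[
 \int_0^1D\,d(r^\kappa)\le\int_0^\infty D\,d(r^\kappa)
 =\int r^\kappa\,dF_T-\mu_\kappa R^\kappa\le0 .
\]
Now $D(1)\ge0$ and \eqref{eq:Dint} imply $J_g(\Hx_\rho)\le J_g(\Lambda_T)<e$, which contradicts the definition of $e$.
\end{proof}

Define the \emph{hexagonal scale} $\rho_P(t)$ of $P$ at radius $t$ by the equation
\[
 G_P(t)=G\big(t/\rho_P(t)\big).
\]

\begin{proposition}\label{prop:monotone}
For every periodic $P$, the function $\rho_P$ is nondecreasing, and $F_P(t)\le F(t/\rho_P(t))$ for all $t>0$. For small $t$, $\rho_P(t)$ equals the number $\rho_P(0)$ defined by $n(\Hx_{\rho_P(0)})=n(P)$.
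\end{proposition}
\begin{proof}
For $0<\tau<1$, \eqref{eq:Gprime} gives
\[
 \frac{G'(\tau)}{F'(\tau)}=\frac{\kappa\int_0^\tau r^\kappa\,dF}{\tau^{\kappa+1}F'(\tau)} .
\]
By lemma~\ref{lem:kappa}, this ratio is constant up to $\sqrt3/2$ and increasing afterwards. Beyond $1$, $F$ is constant and $G$ increases. Hence, with $C=G'(\tau)/F'(\tau)>0$, the function $G-CF$ has a global minimum at $\tau$. Lemma~\ref{lem:test} gives
\[
 G_P(t)-G(\tau)\ge C\big(F_P(t)-F(\tau)\big).
\]
Choose $\tau=\tau(t)=t/\rho_P(t)$. If $\tau<1$, the left side is zero and we get $F_P(t)\le F(\tau)$. If $\tau\ge1$, the same inequality is trivial. By \eqref{eq:Gprime},
\[
 t\,G'(\tau)\,\tau'(t)=\kappa\big(F_P(t)-G_P(t)\big)
 \le\kappa\big(F(\tau)-G(\tau)\big)=\tau G'(\tau).
\]
So $t\tau'\le\tau$, which says that $t/\tau(t)$ is nondecreasing. The last assertion holds because $F_P(t)=n(P)\pi t^2$ for small $t$.
\end{proof}

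\begin{theorem}\label{thm:hex}
Let $P\subset\R^2$ be periodic, let $r_0\ge0$, and put $\rho=\rho_P(r_0)$. Then $n(\Hx_\rho)\le n(P)$, and
\[
 J_g(\Hx_\rho)\le J_g(P)
\]
for every $\kappa$-admissible $g$ with turning point $r_0$.
\end{theorem}
\begin{proof}
By proposition~\ref{prop:monotone}, $\rho\ge\rho_P(0)$, which is the density inequality. The same proposition gives
\[
 G_P(t)\ge G_\rho(t)\quad(0<t\le r_0),\qquad
 F_P(t)\le F_\rho(t)\quad(t\ge r_0).
\]
By convexity on $[0,r_0]$ and monotonicity on $[r_0,\infty)$, there are nonnegative measures $\pi_1$ on $(0,r_0]$ and $\pi_2$ on $[r_0,\infty)$ such that, for almost every $r$,
\[
 g(r)=g(r_0)+\int\big(1-(r/t)^\kappa\big)_+\,\pi_1(dt)+\int\one_{r>t}\,\pi_2(dt).
\]
Consequently
\begin{equation}
 J_g(P)-J_g(\Hx_\rho)=\int(G_P-G_\rho)\,d\pi_1+\int(F_\rho-F_P)\,d\pi_2,
 \label{eq:gap}
\end{equation}
and both integrands are nonnegative.
\end{proof}

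\begin{remark}
A single hexagonal lattice serves for all admissible costs with a given turning point. For $r_0=0$ it has the density of $P$, and we recover the moment theorem. By lemma~\ref{lem:radial} and remark~\ref{rem:sensors}, theorem~\ref{thm:hex} applies to the Gaussian, quartic and bump sensors with every convex loss and every gain.
\end{remark}

\subsection{Flat Sensing Functions}

\begin{proposition}\label{prop:sharp}
In each of the following cases there are a gain $\gamma$, a target value $c$ and a rectangular lattice $\Lambda$ with $J_{g_c}(\Lambda)<\inf_\rho J_{g_c}(\Hx_\rho)$.
\begin{enumerate}
\item The sensing function is $(1-r^k/2)_+$ with any $k>\kappa$, and the loss is $(y-c)_++C(c-y)_+$ with $C$ sufficiently large, depending on $k$.
\item The loss is $(c-y)^2$, and the sensing function is $(1-r^k/M)_+$ with $k$ sufficiently large and $M$ sufficiently large, depending on $k$.
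\end{enumerate}
In particular, $\kappa$ is the largest $k$ such that hexagonal lattices are optimal for all $k$-admissible costs.
\end{proposition}
\begin{proof}
We use the thin rectangular lattices described before lemma~\ref{lem:kappa}.

1. Take $\gamma=2$ and $c=1$. Then $g_c=(1-r^k)_++C\min\{1,(r^k-1)_+\}$, which is $k$-admissible. The rectangular lattices have cost tending to $1-1/(k+1)$. By lemma~\ref{lem:kappa}, there is $\rho_1>1$ with $\mu_k\rho_1^k<1/(k+1)$. For $\rho\le\rho_1$ we have $J_{g_c}(\Hx_\rho)\ge1-\mu_k\rho_1^k$. For $\rho\ge\rho_1$ the second term of $g_c$ contributes at least $C\eta$, where $\eta>0$ depends only on $k$ and $\rho_1$. It suffices to take $C\ge1/\eta$.

2. Take $\gamma=M\ge3$ and $c=M-1$, so that $g_c=(\min(r^k,M)-1)^2$. The rectangular lattices have cost tending to
\[
 1-\frac2{k+1}+\frac1{2k+1}<1-\frac1{k+1}.
\]
If $\rho^k\le M$, then
\[
 J_{g_c}(\Hx_\rho)=1-2\mu_k\rho^k+\mu_{2k}\rho^{2k}\ge1-\mu_k^2/\mu_{2k}.
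\]
Since $F'(r)\sim8(1-r)$ as $r\uparrow1$, we have $\mu_k\sim8/k^2$. The last bound is therefore $1-O(k^{-2})$, which exceeds $1-1/(k+1)$ for large $k$. If $\rho^k>M$, the cost is at least $4(1-F((3/M)^{1/k}))$, which exceeds $1$ for large $M$.
\end{proof}

\section{Coverage by Large Teams}
\label{sec:large}

We return to problem \eqref{eq:problem}. Fix $\nu>0$, and give the $N$ sensors the width $\sigma=\sigma_N=\sqrt{\nu/N}$, so that their total sensing area stays constant. For a price $\lambda\ge0$ define
\[
 e_\lambda(c)=\inf_\Lambda\,\{J_{g_c}(\Lambda)+\lambda n(\Lambda)\}.
\]
The map $c\mapsto g_c$ is continuous in the supremum norm, so $e_\lambda$ is continuous. To the empty configuration we assign $n=0$, $F_\emptyset=0$ and cost $g_c(\infty)=\ell(c,0)$. These are the limiting values for $\Hx_\rho$ as $\rho\to\infty$, so the bound of theorem~\ref{thm:lattice} holds for it too. The localization below follows the usual pattern of quantization theory; compare \citet{gruber2001} and \citet{bourne2021}.

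\subsection{Optimal Cost}

\begin{theorem}\label{thm:cost}
For every target density, sensing function, loss and gain as in section~\ref{sec:problem}, the optimal cost of $N$ agents of width $\sqrt{\nu/N}$ satisfies
\begin{equation}
 \lim_{N\to\infty}\ \inf_P\,d(\phi,f_P)=V(\nu):=
 \max_{\lambda\ge0}\Big\{\int_\Q e_\lambda(\phi(q))\,dq-\lambda\nu\Big\}.
 \label{eq:value}
\end{equation}
If the loss is convex and $f$ is a continuous convex function of $r^\kappa$, the infimum defining $e_\lambda$ may be restricted to hexagonal lattices.
\end{theorem}
\begin{proof}
\emph{Lower bound.}
Let $S$ run over the open squares of a grid of side $\sigma^{1/2}$ that lie in $\Q$. Let $c_S$ be the value of $\phi$ at the centre of $S$. Reflect $P\cap S$ repeatedly in the grid lines and dilate by $1/\sigma$. This gives a periodic or empty configuration $P_S$, and $\sum_S|S|\,n(P_S)\le N\sigma^2=\nu$.

No reflected copy of an agent is closer to a point of $S$ than the agent itself. If $q\in S$ is farther than $\sigma^{3/4}$ from $\partial S$, then $D_P(q)$ and $D_{P\cap S}(q)$ are either equal or both greater than $\sigma^{3/4}$. The remaining points of $\Q$ have area $o(1)$. Also $g_c$ is bounded and $g_c(r)\to g_c(\infty)$, uniformly for $c\in\phi(\Q)$. Hence, uniformly in $P$,
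\[
 d(\phi,f_P)=\sum_S|S|\,J_{g_{c_S}}(P_S)+o(1).
\]
For each fixed $\lambda\ge0$ it follows that
\begin{equation}
 d(\phi,f_P)\ge\int_\Q e_\lambda(\phi)\,dq-\lambda\nu+\sum_S|S|\,\delta_S-o(1),
 \label{eq:deficit}
\end{equation}
where $\delta_S=J_{g_{c_S}}(P_S)+\lambda n(P_S)-e_\lambda(c_S)$. By theorem~\ref{thm:lattice}, $\delta_S\ge0$.

\emph{Upper bound.}
A \emph{design} assigns a lattice to each of finitely many disjoint squares in $\Q$, and the empty configuration to the rest. Write $\Lambda(q)$ for the configuration assigned at $q$. The design has budget $x=\int_\Q n(\Lambda(q))\,dq$ and cost $y=\int_\Q J_{g_{\phi(q)}}(\Lambda(q))\,dq$. If $x<\nu$, filling the squares with the lattices $\sigma\Lambda(q)$ uses fewer than $N$ agents for large $N$. Put all other agents at one point. The resulting distance tends to $y$.

Alternating two designs on a fine checkerboard approximates the average of their pairs $(x,y)$. So the closure of the set of these pairs is convex. The infimum $v(\nu)$ of the costs of designs with $x<\nu$ is therefore finite, convex and nonincreasing on $(0,\infty)$. Let $-\lambda\le0$ be a subgradient at $\nu$. Every design then satisfies $y+\lambda x\ge v(\nu)+\lambda\nu$. Choosing almost optimal lattices on small squares brings $y+\lambda x$ arbitrarily close to $\int_\Q e_\lambda(\phi)\,dq$. Hence $v(\nu)\le\int_\Q e_\lambda(\phi)\,dq-\lambda\nu$.

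Together with \eqref{eq:deficit}, this proves \eqref{eq:value} and shows that the maximum is attained. The last assertion follows from lemma~\ref{lem:radial} and theorem~\ref{thm:hex}.
\end{proof}

\subsection{Optimal Configurations}

To identify the configurations we need strict versions of the hypotheses.
\begin{itemize}
\item[(S)] The function $\ell(c,\cdot)$ is convex and has $c$ as its only minimizer, for every $c$. The sensing function is a continuous, strictly convex function of $r^\kappa$ on $[0,\infty)$.
\end{itemize}
Under (S), $g_c$ is strictly convex in $r^\kappa$ on $[0,r_0]$ and strictly increasing afterwards. So the measures $\pi_1$ and $\pi_2$ in \eqref{eq:gap} give positive mass to every nonempty open subinterval of their domains.

Put $\Hx_0=\R^2$ and $\Hx_\infty=\emptyset$, with $F_0=1$ and $F_\infty=0$. Extend $\rho\mapsto J_{g_c}(\Hx_\rho)+\lambda n(\Hx_\rho)$ to $[0,\infty]$ by continuity, allowing the value $+\infty$. We say that a set $X$ is \emph{$\varepsilon$-close to $\Hx_\rho$ at $q$} if some congruent copy $Y$ of $\Hx_\rho$ satisfies $|e^{-D_X}-e^{-D_Y}|\le\varepsilon$ on the disc of radius $1/\varepsilon$ about $q$. This notion does not distinguish one agent from a tight cluster, and neither does the cost.

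\begin{lemma}\label{lem:stable}
Assume \textup{(S)} and fix $\lambda\ge0$. For each $c>0$, the function $J_{g_c}(\Hx_\rho)+\lambda n(\Hx_\rho)$ has a unique minimizer $\rho^*(c,\lambda)\in[0,\infty]$, which is continuous in $c$. Let $P_j$ be periodic or empty, with $J_{g_c}(P_j)+\lambda n(P_j)\to e_\lambda(c)$. Then for every $\varepsilon>0$, the fraction of points at which $P_j$ is $\varepsilon$-close to $\Hx_{\rho^*(c,\lambda)}$ tends to $1$.
\end{lemma}
\begin{proof}
Put $\rho_j=\rho_{P_j}(r_0)$, with $\rho_j=\infty$ if $P_j$ is empty. By theorem~\ref{thm:hex}, $\Hx_{\rho_j}$ is also a minimizing sequence, and the gap \eqref{eq:gap} tends to zero. By Helly's theorem, any subsequence has a further subsequence along which $\rho_j\to\rho$ and $F_{P_j}\to\bar F$ pointwise. The limit $\rho$ is a minimizer. Apply Fatou's lemma to \eqref{eq:gap}. It gives $\int_0^t(\bar F-F_\rho)\,d(r^\kappa)=0$ for a dense set of $t\in(0,r_0)$, and $\bar F=F_\rho$ on a dense subset of $(r_0,\infty)$. Since $\bar F$ is monotone and $F_\rho$ is continuous, $\bar F=F_\rho$ on $(0,\infty)$.

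Suppose $\rho'<\rho''$ are both minimizers. Fill the squares of a large checkerboard alternately with pieces of $\Hx_{\rho'}$ and $\Hx_{\rho''}$, using approximating lattices for the values $0$ and $\infty$. This yields a periodic minimizing sequence, so $\frac12(F_{\rho'}+F_{\rho''})=F_\rho$ for some $\rho$. Comparing the radii at which the two sides reach $1$ gives $\rho=\rho''$. Then $F_{\rho'}=F_{\rho''}$, which is false. The minimizer is therefore unique, and continuity in $c$ follows by compactness of $[0,\infty]$. With $\rho=\rho^*(c,\lambda)$, we have shown that $F_{P_j}\to F_\rho$ along the whole sequence.

If $\rho=0$ or $\rho=\infty$, then $e^{-D_{P_j}}$ tends in mean to $1$ or $0$, respectively. The conclusion follows because these functions are $1$-Lipschitz.

Let $0<\rho<\infty$, and put $h=\sqrt3\rho/2$ and $n=n(\Hx_\rho)$. Then $F_\rho(r)=n\pi r^2$ for $r\le h$. Choose $\delta_j\to0$ so slowly that $F_{P_j}(\delta_j)/(\pi\delta_j^2)\to n$. Fix a lattice of periods of $P_j$ whose nonzero vectors are longer than $2\delta_j$. Let $P_j'\subset P_j$ be a maximal $2\delta_j$-separated subset with these periods. Then
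\[
 n(P_j')\pi\delta_j^2\le F_{P_j}(\delta_j),\qquad
 D_{P_j}\le D_{P_j'}\le D_{P_j}+2\delta_j .
\]
Hence $\limsup n(P_j')\le n$ and $F_{P_j'}\to F_\rho$. Call a point \emph{defective} if it is within distance $h$ of two points of $P_j'$, or farther than $\rho$ from $P_j'$. The fraction of defective points is at most
\[
 n(P_j')\pi h^2-F_{P_j'}(h)+1-F_{P_j'}(\rho),
\]
which tends to zero. By Markov's inequality there are $L_j\to\infty$ and $\eta_j\to0$ such that, for all $q$ outside a fraction $o(1)$, the defective points within distance $L_j$ of $q$ have area at most $\eta_j$.

Take any sequence of such points $q_j$. Along a subsequence, the distance functions of $P_j-q_j$ and $P_j'-q_j$ converge locally uniformly to that of a closed set $X$. Since the defective area vanishes, $X$ is $2h$-separated and $D_X\le\rho$. Every Delaunay triangle of $X$ thus has sides at least $\sqrt3\rho$ and circumradius at most $\rho$. By the law of sines all its angles are at least $\pi/3$, so it is equilateral with side $\sqrt3\rho$. Hence $X$ is congruent to $\Hx_\rho$. As the sequence $q_j$ was arbitrary, the lemma follows.
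\end{proof}

\begin{theorem}\label{thm:crystal}
Assume \textup{(S)}, and let $\lambda$ attain the maximum in \eqref{eq:value}. Let $P_N$ be configurations of $N$ agents of width $\sigma_N=\sqrt{\nu/N}$ with $d(\phi,f_{P_N})\to V(\nu)$. Then for every $\varepsilon>0$, the set $P_N/\sigma_N$ is $\varepsilon$-close to $\Hx_{\rho^*(\phi(q),\lambda)}$ at $q/\sigma_N$ for all $q\in\Q$ outside a set whose area tends to zero.
\end{theorem}
\begin{proof}
If $\rho'$ is near $\rho$ in $[0,\infty]$, then every copy of $\Hx_\rho$ is close to $\Hx_{\rho'}$ at every point. Also $g_c$ and $\rho^*(c,\lambda)$ are continuous in $c$, and $\phi(\Q)$ is compact. Passing to convergent subsequences therefore makes lemma~\ref{lem:stable} uniform in $c\in\phi(\Q)$. That is, for every $\eta>0$ there is $\delta>0$ such that $\delta_S\le\delta$ implies that $P_S$ is $\eta$-close to $\Hx_{\rho^*(c_S,\lambda)}$ outside a fraction $\eta$ of points.

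By \eqref{eq:deficit}, the squares with $\delta_S>\delta$ have total area $o(1)$. Consider a point $q\in S$ farther than $\sigma_N^{3/4}$ from $\partial S$. Replacing $P_S$ by $P_N/\sigma_N$, and $c_S$ by $\phi(q)$, adds only $o(1)$ to the error in the definition of closeness at $q/\sigma_N$. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{$\mathcal L^2$-distance with Gaussian Sensors}

The loss $(c-y)^2$ and the sensing function $e^{-r^2}$ satisfy (S). This is the model for which \citet{razak2019} design their controllers. Theorems~\ref{thm:cost} and~\ref{thm:crystal} describe its large-team optimum for every gain.

\begin{corollary}\label{cor:l2}
For $\mathcal L^2$ coverage with Gaussian sensors, the following hold.
\begin{enumerate}
\item The optimal local configuration is empty, that is, $\rho^*(c,\lambda)=\infty$, if and only if
\[
 c\le\frac\gamma4+\frac\lambda{2\pi\gamma}.
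\]
\item If $\gamma>\max\phi$, then $\nu_s=\int_\Q n(\Hx_{\rho^*(\phi(q),0)})\,dq$ is finite, and $V(\nu)=\int_\Q e_0(\phi)\,dq$ for every positive $\nu\ge\nu_s$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Let $\mathcal V_\rho$ be the Voronoi cell of the origin in $\Hx_\rho$. Then
\[
 J_{g_c}(\Hx_\rho)+\lambda n(\Hx_\rho)-c^2
 =n(\Hx_\rho)\Big[\lambda+\int_{\mathcal V_\rho}
 \big(\gamma^2e^{-2\|q\|^2}-2c\gamma e^{-\|q\|^2}\big)dq\Big].
\]
The integral over the whole plane is $K=\pi\gamma^2/2-2\pi c\gamma$. Along each ray the integrand changes sign at most once, from positive to negative. So its integral over $\mathcal V_\rho$ is at least $\min(0,K)$, and it tends to $K$ as $\rho\to\infty$. The bracket is thus nonnegative for all $\rho$ exactly when $\lambda+K\ge0$. The empty configuration costs $c^2$, and the minimizer is unique.

2. For $c<\gamma$, the function $g_c$ is strictly decreasing up to $r_0=\sqrt{\log(\gamma/c)}$. Hence $\rho^*(c,0)\ge r_0$, and $\nu_s$ is finite. Since $e_\lambda(c)\le e_0(c)+\lambda n(\Hx_{\rho^*(c,0)})$, the maximum in \eqref{eq:value} is attained at $\lambda=0$ when $\nu\ge\nu_s$.
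\end{proof}

\begin{remark}
Large optimal teams for locational optimization are also locally hexagonal, with agent density proportional to $\sqrt\phi$ \citep{gruber2001,gruber2004}. The two models therefore select the same local pattern but allocate agents differently. Locational optimization serves every part of $\Q$ and benefits from every extra agent. The $\mathcal L^2$ model abandons the places where the target is below a threshold. For gains above $\max\phi$ it also saturates: sensing area beyond $\nu_s$ brings no improvement in the limit.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Matching a target density with the maximum of identical radial sensing functions leads to unimodal costs of the nearest distance. In the plane, lattices achieve the periodic infimum for all of these costs. Hexagonal lattices suffice for $\kappa$-admissible costs, and parallel rows show that the exponent cannot be raised. For large teams of narrow sensors this determines the optimal cost at every gain and, under assumption (S), the local form of the optimal configurations. We have not treated higher dimensions or aggregation by sums. It also remains open whether a distributed adaptive law can reach these configurations.

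\end{document}
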